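# Targeted Active Learning Is PSPACE-Hard for One Coefficient of a Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A study that needs one parameter of a large model should not have to pay for learning all the others. We show that avoiding this cost can be as hard as any problem solvable in polynomial space, even when posterior inference is easy. The model is $d$-dimensional logistic regression with a standard Gaussian prior and an explicit list of experiments. The target is the sign of the first coefficient. It is PSPACE-complete, under randomized reductions, to decide whether $d^{\epsilon}$ labels determine this sign or $d/15$ labels say almost nothing about it. Assuming a worst-case circuit lower bound for PSPACE, we also obtain an exponential gap on a fixed sequence of models: $\mathrm{polylog}(d)$ labels suffice, yet every polynomial-size policy needs more than $d/15$, however it was trained. Measuring the nuisance coordinates of these models takes only $O(d\log d)$ labels. The proof makes the Gaussian prior act as the verifier of an interactive proof.

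## 1 Introduction

Most parameters of a scientific model are of no interest to the scientist. They are there because the measurements depend on them. When each measurement is costly, one would like to choose experiments that settle the question at hand and leave the remaining parameters unresolved.

Tosh, Tec and Tansey (2022) call this *targeted active learning*. They motivate it with a regression in which estimating all $d$ coefficients takes $\Omega(d)$ labels, while the cost of estimating a few does not grow with $d$. Their algorithm, PDBAL, works from posterior samples and aims to obtain such savings in general probabilistic models. Its guarantee, however, contains a term linear in the dimension of the whole model. This leaves a basic question open. If few labels suffice for the target and the posterior is easy to sample, can an efficient learner avoid paying for the dimension?

We show that it cannot, under standard complexity assumptions. We use a prior, likelihood and target from their simulations: a standard Gaussian prior, logistic responses, and the sign of the first coefficient. Only the list of available experiments is ours, and its feature vectors have polynomially large norm. Every posterior is log-concave and can be sampled in polynomial time, so the difficulty lies entirely in choosing experiments.

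- **Approximation.** Deciding whether the label complexity is at most $d^\epsilon$ or more than $d/15$ is PSPACE-complete (Theorem 9).
- **Competitive learning.** If $n$ labels suffice, an efficient untargeted rule needs $\tilde O(n^2d)$ for constant excess risk (Proposition 5). No efficient learner achieves $n^{O(1)}d^{1-\epsilon}$ unless $\mathrm{PSPACE}=\mathrm{BPP}$. Oracles for SAT or exact inference, and unlimited offline training, help only if PSPACE collapses correspondingly (Corollary 10).
- **An exponential gap.** If PSPACE requires circuits of size $2^{s^{\Omega(1)}}$, there is a fixed sequence of models whose label complexity is $\mathrm{polylog}(d)$ for unrestricted policies and $\tilde\Theta(d)$ for polynomial-size ones (Theorem 11).

The hardness results all follow from an unconditional statement (Theorem 6). For any quantified Boolean formula we build a list of experiments such that learning the target with $d/15$ labels amounts to carrying out an interactive proof of the formula. The nuisance coefficients supply the verifier's random challenges, and saturation of the logistic link forces the learner to respect them.

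### 1.1 Related work

**Targeted active learning.** The guarantees of Kandasamy et al. (2018) and Hübotter et al. (2024) require structural conditions on the objective and involve a maximum information gain. Mussmann (2026) studies the approximation ratio of myopic selection in linear regression. Blanc, Lange and Tan (2022) obtain dimension-free query bounds for coordinate queries under the uniform distribution on the hypercube. Foster et al. (2021) address the cost of planning by training a policy network offline. Our lower bounds apply to such networks.

**Hardness of adaptive data collection.** The closest earlier result we know is due to Golovin and Krause (2011), who prove polynomial inapproximability for general adaptive optimization unless the polynomial hierarchy collapses. Their prior hides a reward at a location given by matrix permanents, so inference is itself intractable. Krause and Guestrin (2009) prove $\mathrm{NP}^{\mathrm{PP}}$-hardness of optimizing the value of information in graphical models. Loff and Milovanov (2025) prove PSPACE-hardness of computing the exact decision-tree depth of a circuit.

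PSPACE-hardness is also classical in stochastic planning (Papadimitriou and Tsitsiklis, 1987; Condon et al., 1997), where actions cannot be taken back. An experiment rules out no later experiment, and a learner with a much larger budget can retry every choice. Our reduction has to withstand this.

**Computational–statistical gaps.** Such gaps are usually derived from cryptographic or average-case assumptions (Decatur et al., 1999; Berthet and Rigollet, 2013). Blanc et al. (2025) derive gaps for PAC learning from the worst-case hardness of NP. In those works the hard step is analyzing the data. Here it is collecting the data.

**Techniques.** We use the interactive proof for PSPACE (Lund et al., 1992; Shamir, 1992; Shen, 1992). Drawing challenges from a random function of the past is the idea of Fiat and Shamir (1986). Its analysis against a prover who retries follows Ben-Sasson et al. (2016) and Canetti et al. (2019). Our masks adapt the secret-sharing scheme for graph connectivity attributed to Benaloh and Rudich (see Karchmer and Wigderson, 1993). The new step is to realize these ingredients inside a regression with a Gaussian prior and no cryptographic assumption.

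## 2 Setting

Let $\theta\sim\pi=\mathcal N(0,I_d)$. A *pool* is a finite list $\mathcal X$ of vectors in $\mathbb Z^d$. Querying $x\in\mathcal X$ returns a label $y\in\{0,1\}$ with

$$P_\theta(1;x)=\frac1{1+e^{-\langle x,\theta\rangle}}.$$

A *policy* sees the whole pool and chooses queries adaptively. It may randomize and may repeat queries. Its *size* is that of a Boolean circuit mapping the history and a random seed to the next query.

Write $\pi_n$ for the posterior after $n$ labels. The target distance is $d_{\rm first}(\theta,\theta')=\mathbb 1[\operatorname{sign}\theta_1\ne\operatorname{sign}\theta'_1]$, so

$$\text{avg-diam}(\pi_n)=\mathbb E_{\theta,\theta'\sim\pi_n}\,d_{\rm first}(\theta,\theta')=2q(1-q),\qquad q=\pi_n(\theta_1>0).$$

The *risk* of a policy is $\mathbb E\,\text{avg-diam}(\pi_n)$, and $\mathrm{opt}_{\mathcal X}(n)$ is the least risk attainable with $n$ labels. With no labels the risk is $1/2$. The best guess of $\operatorname{sign}\theta_1$ from the data is wrong with probability $\mathrm{err}=\mathbb E\min(q,1-q)$, and

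$$\mathrm{err}\le\mathrm{risk}\le2\,\mathrm{err}.\tag{1}$$

We identify a linear form in $\theta$ with its vector of coefficients.

## 3 Embedding an interactive proof in a pool

The input is a prenex quantified Boolean formula $\Psi(\xi,b)$ of size $\ell\ge2$ and a dimension $d\ge15(\ell+4)$. The free variables are $\xi\in\{0,1\}^s$, where $0\le s\le\ell$, and $b\in\{0,1\}$. Set

$$T=\lfloor d/15\rfloor,\qquad\delta=\frac1{20d},\qquad W=\text{the least prime}\ge\frac{2T(T+\ell)}\delta .$$

Split the parameter as $\theta=(\theta_1,\omega,\zeta,\eta)$, with $\omega\in\mathbb R$, $\zeta\in\mathbb R^s$ and $\eta\in\mathbb R^m$. Then $m=d-s-2\ge14T+2$. The coordinate $\omega$ will serve as a unit of measurement. Proofs are in the appendices.

**Proofs as words.** A *word* is a sequence of $H=s+L$ letters

$$\xi_1,\dots,\xi_s,\ (b_1,v_1),\dots,(b_L,v_L),\qquad \xi_i,b_i\in\{0,1\},\quad v_i\in\{0,\dots,W-1\}.$$

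The bits $b_i$ are a prover's messages and the $v_i$ are a verifier's challenges.

**Lemma 1.** *There are $2\le H,J\le\mathrm{poly}(\ell,\log W)$ and efficiently computable maps $a_1,\dots,a_H$ from letters to $\mathbb Z^J$ with the following properties. Call a word* accepting *if $\sum_i a_i(i\text{th letter})=0$.*

1. *Every value of $a_i$ has at most four nonzero entries, each of magnitude at most $W$.*
2. *If $\Psi(\xi,b)$ is true, there is a rule for choosing each $b_i$ from the preceding letters, with $b_1=b$, that makes the word accepting whatever the challenges are.*
3. *There are sets $\mathrm{Bad}(\xi,b_1,v_1,\dots,b_i)$ of size at most $\ell$ such that every accepting word with $\Psi(\xi,b_1)$ false has $v_i\in\mathrm{Bad}(\xi,b_1,v_1,\dots,b_i)$ for some $i$.*

**Many variables in few dimensions.** We need far more than $d$ hidden variables, but a policy with $T$ labels touches few of them.

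**Lemma 2.** *Draw $\psi_1,\dots,\psi_N$ independently and uniformly from $\{1,\dots,\Gamma\}^m$, where $\Gamma=2(N+m)(14T+3)$. With probability at least $1-2^{-d/3}$, each $\psi_k$ is at distance at least $1$ from the span of any $7T$ other vectors among $\psi_1,\dots,\psi_N$ and the coordinate vectors of $\mathbb R^m$.*

This is the only random step, and we say that the construction *succeeds* when the conclusion holds. Below, differently indexed $\psi$'s are different members of this family.

**The graph.** Take a directed graph with layers $0,\dots,H$. Layers $0,\dots,s$ have one vertex each, and the vertex in layer $0$ is the *root*. Each later layer is a copy of $\{0,\dots,W-1\}$. The vertices of layer $H$ are *leaves*.

Edges leave a vertex through *ports*. A vertex in layers $0,\dots,s-1$ has one *input port*. Every other non-leaf vertex has two ports, marked $0$ and $1$. For each port $p$ and integer $j$ there is an edge $(p,j)$ to the next layer.

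- At an input port, the edge carries the letter $\mathbb 1[j\ge0]$.
- At a port marked $b$, it leads to the vertex $v=j\bmod W$ and carries the letter $(b,v)$.

A root-to-leaf path thus spells a word. For an edge $e$ entering layer $i$, let $a(e)$ be $a_i$ of its letter.

Put $B=W/\delta$. Define $G_p=B\zeta_i$ for the $i$th input port and $G_p=B\langle\psi_p,\eta\rangle$ for every other port. The *live edge* of $p$ is $(p,\lfloor G_p/\omega\rfloor)$. The live input edges spell the uniformly random string $\xi_i=\mathbb 1[\zeta_i/\omega\ge0]$.

**Masks and shares.** Put $S=H/\delta$ and $M=6Td(1+HW)/\delta$. For each leaf $w$, let $\phi^w_{\rm root}=\theta_1$ and $\phi^w_w=0$. For every other vertex $u$, and for $1\le r\le J$, define the *masks*

$$\phi^w_u=M\langle\psi_{w,u},\eta\rangle,\qquad\lambda^w_r=M\langle\psi_{w,r},\eta\rangle .$$

The *share* of an edge $e$ from $u$ to $v$ is

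$$\rho_{w,e}=S\big(\phi^w_u-\phi^w_v+\langle a(e),\lambda^w\rangle\big).$$

Along an accepting path from the root to $w$, the masks cancel:

$$\sum_e\rho_{w,e}=S\theta_1.\tag{2}$$

Each leaf has its own masks. This prevents a learner from combining several failed proofs.

**The pool.** Let $\mathcal L$ be the set of distinct forms $G_p$, $\eta_i$ and $\rho_{w,e}$. It has $\mathrm{poly}(d)$ members, because a share depends on its edge only through the endpoints and the letter. Set

$$R=\frac1\delta\sum_{f\in\mathcal L}\|f\|_1,\qquad A=\frac{8R}\delta\cdot(\text{number of ports}).$$

The pool consists of the following forms, each multiplied by $(|\mathcal X|/\delta)^2$. Here $t$ ranges over integers.

1. The form $\omega$.
2. *Direct queries* $Af-t\omega$, where $f$ is some $G_p$ or $\eta_i$ and $|t|\le AR$.
3. *Share queries* $AG_p+\rho_{w,e}-t\omega$, where $w$ is a leaf, $e=(p,j)$ with $-R\le j<R$, and
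$$Aj-R\le t\le A(j+1)+R.\tag{3}$$

The pool can be written down in time $\mathrm{poly}(d)$, and its entries have magnitude $\mathrm{poly}(d)$.

The restriction (3) is what enforces the challenges. If $e$ is live, these thresholds bracket $(AG_p+\rho_{w,e})/\omega$, and bisection reads the share. Otherwise they all fall on one side of it, and the labels do not depend on the share.

**Lemma 3.** *Suppose the construction succeeds. Let $\mathcal G$ be the event that $|\omega|\le1/\delta$, that $|f/\omega|<R$ for all $f\in\mathcal L$, and that every $G_p/\omega$ is farther than $2R/A$ from the integers. Then $\Pr(\mathcal G)\ge1-3\delta$. Moreover, with probability at least $1-2\delta$, a policy making at most $|\mathcal X|$ queries receives only the noiseless labels $\mathbb 1[\langle x,\theta\rangle>0]$.*

> **Algorithm 1: the prover's policy**
>
> 1. Query $\omega$ to learn its sign.
> 2. Walk from the root along live edges, finding $\lfloor AG_p/\omega\rfloor$ by bisection at each port used. After the input layers, pick $b$ with $\Psi(\xi,b)$ true and choose ports by the rule of Lemma 1. Let $w$ be the leaf reached.
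> 3. For each edge $e=(p,j)$ of the walk, find $\lfloor(AG_p+\rho_{w,e})/\omega\rfloor$ by bisection and subtract $\lfloor AG_p/\omega\rfloor$.
> 4. Return the sign of the sum of these differences, times $\operatorname{sign}\omega$.

## 4 Theory

### 4.1 Terminology

During a run of any policy, a port $p$ is *opened* by the first direct or share query built from $G_p$. Input ports are open from the start. The *explored graph* consists of the live edges of the open ports.

We analyze a policy in a *revealing experiment*. It discloses $\omega$ and $\zeta$ at the start. A direct query discloses $f$. A share query for $e=(p,j)$ discloses $G_p$, and then discloses $\rho_{w,e}$ if $e$ is live.

The policy is given noiseless labels, with one exception. If $e$ is not live, its share query is answered by $\mathbb 1[\omega(\lfloor G_p/\omega\rfloor-j)>0]$. Every label is then a function of the disclosed values.

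On $\mathcal G$, the exceptional answer equals the noiseless label. Indeed, if $\lfloor G_p/\omega\rfloor>j$, then $(AG_p+\rho_{w,e})/\omega>A(j+1)+2R-R\ge t$. The other side is symmetric.

An *accident* occurs when a non-input port is opened and either of the following holds.

- The head of its live edge is an endpoint of a previously explored edge.
- Its vertex is reached from the root by a previously explored path, and the new challenge lies in the Bad set determined by that path and the port's mark.

Let $\mathcal F$ be the event that an accident occurs. Let $\mathcal S$ be the event that none occurs and the explored graph contains an accepting root-to-leaf path.

Only Theorem 11 uses the following assumption.

**Assumption 1.** For some $c>0$, some language in PSPACE requires circuits of size $2^{s^c}$ at all sufficiently large input lengths $s$.

### 4.2 Upper bounds

**Theorem 4.** *Suppose the construction succeeds.*

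1. *If for every $\xi$ some $b$ makes $\Psi(\xi,b)$ true, Algorithm 1 has risk at most $1/d$ and uses $\mathrm{poly}(\ell,\log d)$ labels.*
2. *For every $\Psi$, a polynomial-time policy that measures all of $\eta$ has risk at most $1/d$ and uses $O(d\log d)$ labels.*

A nearly linear dependence on $d$ is achievable on every pool. The next bound follows from a standard information argument (cf. Russo and Van Roy, 2016), applied to the variance rule of Riis et al. (2022). We include it to show that the exponent in our lower bounds is the right one.

**Proposition 5.** *Let $\mathcal X$ be any pool with $\|x\|\le\Lambda$ for all $x$. Suppose each query maximizes the posterior variance of $P_\theta(1;x)$. For all $n$ and $k$, the risk after $k$ labels is at most*

$$\mathrm{opt}_{\mathcal X}(n)+n\sqrt{\frac{d\log(1+k\Lambda^2)+1}{k}}.$$

*Maximizing only to within expected additive error $\beta$ adds at most $2n\sqrt\beta$. This can be done in time polynomial in $d,k,|\mathcal X|,\Lambda$ and $1/\beta$.*

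### 4.3 Lower bounds

Our main technical result is that a successful policy must do what Algorithm 1 does.

**Theorem 6.** *Suppose the construction succeeds. There is a randomized $\mathrm{poly}(d)$-time* extractor *that takes $\xi$, runs a given policy once, and outputs a bit $b$ or abstains. If the policy uses at most $T$ labels and has risk $1/2-\alpha$, then for uniform $\xi$,*

$$\Pr[\text{it outputs }b\text{ with }\Psi(\xi,b)\text{ true}]\ge2\alpha-\frac1d,\qquad\Pr[\text{it outputs }b\text{ with }\Psi(\xi,b)\text{ false}]\le\frac1d .$$

The proof rests on two lemmas about a $T$-label policy in the revealing experiment. The first says that it rarely proves a false statement.

**Lemma 7.** *We have $\Pr(\mathcal F)\le2\delta$. Outside $\mathcal F$, the explored graph has in-degree at most one, and every accepting path in it has $\Psi(\xi,b_1)$ true.*

The second says that without a proof it learns almost nothing.

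**Lemma 8.** *Let $V$ be the span of the disclosed forms and $P_V$ the orthogonal projection onto $V$. Outside $\mathcal F\cup\mathcal S$, we have $\|P_Ve_1\|\le\delta/d$.*

Taking $\Psi$ to be a closed formula gives the complexity of approximation.

**Theorem 9.** *Fix $\epsilon\in(0,1)$. Given a pool of $\mathrm{poly}(d)$ vectors with entries of magnitude $\mathrm{poly}(d)$, distinguishing*

$$\mathrm{opt}_{\mathcal X}(\lfloor d^\epsilon\rfloor)\le\frac1d\qquad\text{from}\qquad\mathrm{opt}_{\mathcal X}(\lfloor d/15\rfloor)\ge\frac12-\frac1d$$

*is in PSPACE, and is PSPACE-hard under randomized polynomial-time reductions.*

Call a learner *sublinear* if there are $c,\epsilon>0$ with the following property. Given any $\mathcal X$ and $n$ with $\mathrm{opt}_{\mathcal X}(n)\le1/d$, it reaches risk $0.49$ with $(n\log(2|\mathcal X|\Lambda))^c\,d^{1-\epsilon}$ labels, where $\Lambda=\max_x\|x\|$.

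**Corollary 10.** *If a sublinear learner runs in polynomial time with an oracle $O$, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^O$. If a sublinear learner's policy for each pool merely has polynomial size, then $\mathrm{PSPACE}=\mathrm{AM}$ and the polynomial hierarchy collapses.*

NP-hardness would say that good policies are hard to find. The second statement says more: unless PSPACE collapses, they have no small implementation at all.

Letting the prior choose the input $\xi$ gives hardness on a fixed model.

**Theorem 11.** *Under Assumption 1, a randomized algorithm constructs in time $\mathrm{poly}(d)$ pools $\mathcal X_d\subset\mathbb Z^d$ with the following properties, almost surely for all large $d$.*

1. *Some policy has risk at most $1/d$ with $\mathrm{polylog}(d)$ labels.*
2. *A polynomial-time policy has risk at most $1/d$ with $O(d\log d)$ labels.*
3. *For each fixed $C$, every policy of size at most $d^C$ that uses at most $d/15$ labels has risk at least $1/2-2/d$.*

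## 5 Discussion

Easy inference does not make targeted design easy. In one of the simplest Bayesian models, an optimal policy can use exponentially fewer labels than it takes to learn the nuisance parameters, while efficient policies save at most a logarithmic factor. This applies to PDBAL, to information-gain rules, to lookahead and to trained design networks, whenever their computation is polynomial. A dimension-free guarantee for any of them must restrict the available experiments.

**Limitations.** The pools are constructed adversarially. Their sizes and norms are polynomials of high degree, so the labels are nearly noiseless. We prove nothing about unit-norm features under a unit-variance prior, which is the scaling in the simulations of Tosh et al., and our results do not conflict with their empirical findings.

The hardness proofs use the link only in Lemma 3, so they also cover probit and noiseless labels. They do not cover linear, Poisson or Beta regression. Some complexity assumption is unavoidable, since near-optimal policies can be computed in polynomial space.

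## A Proofs from Section 3

### A.1 Proof of Lemma 1

We use the following properties of Shen's (1992) protocol for a closed formula of size $\ell$ over $\mathbb F_W$. It has $O(\ell^2)$ rounds. In each, the prover sends a univariate polynomial of degree at most $\ell$ and receives a field element. The verdict is computed from the transcript in time $\mathrm{poly}(\ell,\log W)$.

Each round has a *correct* polynomial of degree at most $\ell$, determined by the formula and the earlier challenges. If the formula is true, sending the correct polynomials is always accepted. If it is false, every accepted transcript has a round in which the polynomial sent differs from the correct one but agrees with it at the challenge.

Apply this to $\Psi(\xi,b_1)$. After $b_1$, the prover spells out each polynomial in successive bits $b_i$. The challenge is the $v_i$ accompanying the last bit, and the other $v_i$ are ignored. At such a position, if the sent and correct polynomials differ, let Bad be the set of roots of their difference. In all other cases let Bad be empty.

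It remains to express the verdict by integer linear equations in auxiliary bits. For each challenge $v$, introduce its binary digits through $v-\sum_k2^k\beta_k=0$. Write the verifier as a NAND circuit in $\xi$, the prover's bits and these digits. A gate has $z=\mathrm{NAND}(x,y)$ exactly when

$$x+y+(2z-2)-\sigma=0\quad\text{for some bit }\sigma .$$

Require the output bit to satisfy $z-1=0$. Replace repeated occurrences of each bit by copies, joined in a chain of equations $z-z'=0$. Every bit now occurs in at most three equations, and every challenge in one.

Append the auxiliary bits to the word as further $b_i$'s, with ignored $v_i$'s. Let $a_i$ list the contribution of the $i$th letter to each equation, with constants grouped with $z$ as above. This gives property 1. The auxiliary bits can be chosen to satisfy the system exactly when the verifier accepts, which gives properties 2 and 3. ∎

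### A.2 Proof of Lemma 2

Let $K=7T$. Fix $k$ and $K$ other vectors, and condition on their span $U$. In a matrix whose columns form a basis of $U$, choose $\dim U$ rows with determinant of largest magnitude. By Cramer's rule, each remaining coordinate of a vector in $U$ is a combination of the chosen coordinates with coefficients in $[-1,1]$.

If $\psi_k$ is within distance $1$ of $U$, each of its remaining coordinates therefore lies within $K+1$ of a number determined by its chosen coordinates. This leaves at most $2K+3$ values for each of at least $m-K\ge K+2$ coordinates. The probability is at most $(2(N+m))^{-(K+2)}$. A union bound over at most $(N+m)^{K+1}$ choices gives at most $2^{-K}\le2^{-d/3}$. ∎

### A.3 Proof of Lemma 3

For any Gaussian density $g$ and any $c>0$, comparing a sum with an integral gives

$$\sum_{k\in\mathbb Z}g(x+kc)\le\frac1c+\max g.\tag{4}$$

First, $\Pr(|\omega|>1/\delta)\le\delta$. No $f\in\mathcal L$ involves $\omega$, so $f/\omega$ is $\|f\|_2$ times a standard Cauchy variable. Hence $\Pr(|f/\omega|\ge R)\le\|f\|_1/R$, and these probabilities sum to at most $\delta$.

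Given $\omega$ with $|\omega|\le1/\delta$, each $G_p/\omega$ is Gaussian with standard deviation at least $1$. By (4) with $c=1$, it is within $2R/A$ of an integer with probability at most $8R/A$. Summing over ports gives $\delta$. Thus $\Pr(\mathcal G)\ge1-3\delta$.

Before scaling, each pool form is an integer vector. It is nonzero, because $G_p$ is independent, as a vector, of the at most six masks in a share (Lemma 2). So with probability at least $1-\delta$, all pool forms have magnitude at least $\delta/|\mathcal X|$ at $\theta$. After scaling, the magnitudes are at least $|\mathcal X|/\delta$. Each label then differs from the noiseless one with probability at most $e^{-|\mathcal X|/\delta}\le\delta/|\mathcal X|$. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 4

Neither policy needs to repeat a query, so Lemma 3 applies. Except with probability $6\delta$, the labels are noiseless, $\mathcal G$ holds and $|\theta_1/\omega|\ge\delta$. Assume all three.

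Once $\operatorname{sign}\omega$ is known, the label of $F-t\omega$ tells whether $F/\omega>t$. The direct thresholds bracket $AG_p/\omega$ and $A\eta_i/\omega$. For a live edge, the thresholds (3) bracket $(AG_p+\rho_{w,e})/\omega$. So each bisection succeeds with $O(\log d)$ labels. The value $\lfloor AG_p/\omega\rfloor$ determines the live edge of $p$.

Algorithm 1 makes $2H$ bisections, and its walk is accepting by Lemma 1. Each difference in step 3 is within less than $1$ of $\rho_{w,e}/\omega$. By (2), their sum is within less than $H$ of $S\theta_1/\omega$. Since $|S\theta_1/\omega|\ge H$, the returned sign is correct. By (1), the risk is at most $12\delta\le1/d$.

For part 2, find every $\eta_i/\omega$ to within $1/A$. Then read one share $\rho$ of a live edge leaving the root. This share is $S\theta_1$ plus a form in $\eta$ whose $\ell_1$ norm is at most $R\le A$. Subtracting the estimate of that form gives $S\theta_1/\omega$ to within less than $2\le H$, and we conclude as before. ∎

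### B.2 Proof of Proposition 5

Let $\nu_t=\max_x\operatorname{var}_{\theta\sim\pi_t}P_\theta(1;x)$. By Pinsker's inequality and the chain rule,

$$2\sum_{t<k}(\mathbb E\nu_t-\beta)\le I(\theta;\text{data}).$$

Let $\tilde\theta=\theta+\tau g$, where $g$ is an independent standard Gaussian and $\tau^2=1/(k\Lambda^2)$. The divergence between logistic labels with logits $u,u'$ is at most $(u-u')^2/8$. Hence

$$I(\theta;\text{data})\le I(\theta;\tilde\theta)+I(\theta;\text{data}\mid\tilde\theta)\le\frac d2\log(1+k\Lambda^2)+\frac18 .$$

So some $t<k$ has $\mathbb E\nu_t\le\beta+(d\log(1+k\Lambda^2)+1)/(4k)$.

The average diameter is the Bayes risk of a forecast $\hat q\in[0,1]$ under the loss $2(\hat q-\mathbb 1[\theta_1>0])^2\in[0,2]$. After round $t$, run an optimal $n$-label policy from scratch and let it make its own forecast. Its expected loss is $\mathrm{opt}_{\mathcal X}(n)$.

Condition on the first $t$ rounds. Couple this run with one whose labels are drawn from the predictive distributions of $\pi_t$, independently of $\theta$. The queries of the second run are independent of $\theta$, so the runs differ with probability at most $n\sqrt{\nu_t}$. The second run has expected loss at least $\text{avg-diam}(\pi_t)$. Therefore

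$$\mathbb E\,\text{avg-diam}(\pi_t)\le\mathrm{opt}_{\mathcal X}(n)+2n\sqrt{\mathbb E\nu_t}.$$

Further labels cannot increase the Bayes risk, which proves the bound. Each posterior is log-concave with condition number at most $1+k\Lambda^2/4$. The variances can thus be estimated by polynomial-time sampling (Lovász and Vempala, 2007). ∎

### B.3 Proof of Lemma 7

Fix the policy's random seed. The revealing experiment discloses linear forms in $\theta$, each chosen as a function of the values disclosed before it. By induction, the conditional law of $\theta$ at any stage is

$$\mathcal N(P_V\theta,\ I-P_V),\tag{5}$$

where $V$ is the span of the forms disclosed so far.

A share involves at most two vertex masks and four masks $\lambda^w_r$. Each query therefore involves at most seven of the vectors in Lemma 2. Just before a non-input port $p$ is opened, the $\eta$-parts of the disclosed forms lie in the span of at most $7T$ such vectors, none of which is $\psi_p$. By Lemma 2 and (5), $G_p$ has conditional standard deviation at least $B$.

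If $|\omega|\le1/\delta$, then $G_p/\omega$ has conditional standard deviation at least $W$. By (4) with $c=W$, each value of $\lfloor G_p/\omega\rfloor\bmod W$ has conditional probability at most $2/W$.

Until the first accident, every explored edge has a new head, so explored paths from the root are unique. At most $T$ values of the next challenge then cause an accident of the first kind, and at most $\ell$ cause one of the second. Hence

$$\Pr(\mathcal F)\le\delta+T(T+\ell)\cdot\frac2W\le2\delta .$$

Outside $\mathcal F$, all in-degrees are at most one. The non-input edges of any explored path were also opened in path order. Otherwise some edge would have landed on the tail of an edge already explored. So each challenge on a root-to-leaf path was drawn after its whole prefix had been explored, and it avoided its Bad set. Property 3 of Lemma 1 completes the proof. ∎

### B.4 Proof of Lemma 8

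We construct a parameter vector $h$ near $e_1$ at which every disclosed form vanishes. First we assign values to the masks so that, with $\theta_1=1$, the shares of all explored edges vanish. This is done separately for each leaf $w$.

*Case 1: no explored path leads from the root to $w$.* Set $\lambda^w=0$. Set $\phi^w_u=1$ if $u$ is reachable from the root, and $\phi^w_u=0$ otherwise. In-degrees are at most one, so the head of an explored edge is reachable exactly when its tail is. The share of that edge vanishes.

*Case 2: such a path exists.* For each vertex $u$, let $z_u$ be the sum of $a(e)$ along the unique maximal explored path ending at $u$. Outside $\mathcal S$ the path to $w$ is not accepting, so $z_{w,r}\ne0$ for some $r$. Set

$$\lambda^w_r=-\frac1{z_{w,r}},\qquad\lambda^w_{r'}=0\quad(r'\ne r),\qquad\phi^w_u=1-\frac{z_{u,r}}{z_{w,r}} .$$

An explored edge $e$ from $u$ to $v$ has $z_v=z_u+a(e)$, so its share vanishes.

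In both cases $\phi^w_{\rm root}=1$ and $\phi^w_w=0$, as required. Since $z_{w,r}$ is a nonzero integer, every assigned value has magnitude at most $1+HW$.

The disclosed forms involve at most $7T$ vectors from Lemma 2, of which at most $6T$ belong to masks. For each such mask vector $\psi_k$, Lemma 2 gives a vector $\psi_k^*$ of norm at most $1$ that satisfies $\langle\psi_k^*,\psi_k\rangle=1$ and is orthogonal to all the other vectors involved.

Let $c_k$ be the value assigned to that mask. Define $h$ to have first coordinate $1$, zero $\omega$- and $\zeta$-parts, and $\eta$-part $M^{-1}\sum_kc_k\psi_k^*$. At $h$, the masks involved take their assigned values, and the disclosed forms $\omega$, $\zeta_i$, $G_p$ and $\eta_i$ vanish. Every disclosed share belongs to an explored edge, so it vanishes too. Thus $h\perp V$, and

$$\|P_Ve_1\|=\|P_V(e_1-h)\|\le\frac{6T(1+HW)}M=\frac\delta d.\qquad∎$$

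### B.5 Proof of Theorem 6

Let $q'$ be the conditional probability that $\theta_1>0$ at the end of the revealing experiment. By (5), $\theta_1$ is conditionally Gaussian with mean $\langle P_Ve_1,\theta\rangle$ and variance $1-\|P_Ve_1\|^2$. Outside $\mathcal F\cup\mathcal S$, Lemma 8 shows that this variance is at least $3/4$, and hence

$$|2q'-1|\le|\langle P_Ve_1,\theta\rangle|\le\frac{\delta\|\theta\|}d .$$

By Lemma 7, any guess based on the disclosed values is therefore correct with probability at most

$$\frac12+\frac12\,\mathbb E|2q'-1|\le\frac12+\frac{\Pr(\mathcal S)+3\delta}2 .$$

By (1), some function of the policy's data guesses correctly with probability at least $1/2+\alpha$ in the logistic model. By Lemma 3, the logistic and revealing runs agree except with probability $5\delta$. Applying the same function in the revealing run gives

$$\Pr(\mathcal S)\ge2\alpha-13\delta .$$

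The extractor draws $\theta\sim\pi$ and changes the signs of the $\zeta_i$ so that $\mathbb 1[\zeta_i/\omega\ge0]=\xi_i$. For uniform $\xi$, the result still has law $\pi$. It runs the policy with noiseless labels and computes the explored graph. If that graph has in-degree at most one and contains an accepting path, it outputs the bit $b_1$ of such a path. Otherwise it abstains. There are at most $T$ paths to check.

On $\mathcal G$, all its decisions are determined by the signs of pool forms. Polynomially many bits of precision therefore reproduce them except with probability $\delta$. So its run agrees with the revealing run except with probability $4\delta$.

By Lemma 7, the output satisfies $\Psi$ with probability at least $\Pr(\mathcal S)-4\delta\ge2\alpha-17\delta$. It violates $\Psi$ with probability at most $\Pr(\mathcal F)+4\delta\le6\delta$. Since $20\delta=1/d$, both claims follow. ∎

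### B.6 Proofs of Theorem 9 and Corollary 10

Deciding the truth of a closed formula $\Psi$ is PSPACE-complete (Stockmeyer and Meyer, 1973). Apply the construction with $s=0$ and $b$ unused. Take $d=\ell^{O(1/\epsilon)}$ large enough that Algorithm 1 uses at most $d^\epsilon$ labels.

If $\Psi$ is true, Theorem 4 gives the first alternative of Theorem 9. If it is false, no output satisfies $\Psi$. Theorem 6 then forces $2\alpha\le1/d$ for every $T$-label policy, which gives the second.

For membership in PSPACE, (1) shows that it suffices to approximate the least error of an $n$-label policy within a small constant, where $n=\lfloor d^\epsilon\rfloor$. That error equals

$$\min_{x_1}\sum_{y_1}\cdots\min_{x_n}\sum_{y_n}\ \min_{\sigma=\pm1}\int_{\sigma\theta_1>0}\prod_{i=1}^nP_\theta(y_i;x_i)\,d\pi(\theta).$$

A Riemann sum approximates each integral within $2^{-n}/100$ in polynomial space. The rest of the expression can be evaluated depth first. This proves Theorem 9.

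For Corollary 10, choose $d=\mathrm{poly}(\ell)$ so that the sublinear learner's budget is at most $T$ when $n$ is the label bound of Algorithm 1. Run the extractor on the learner, cutting it off at $T$ labels and at its time bound. If the construction succeeds, the extractor outputs a bit with probability at least $0.02-1/d$ when $\Psi$ is true, and at most $1/d$ when it is false. Repetition decides $\Psi$ in $\mathrm{BPP}^O$.

If polynomial-size policies merely exist, Arthur sends the coins that define the pool, Merlin sends a circuit, and Arthur runs the same test. Soundness holds because Theorem 6 covers every policy. Constant-round public-coin protocols lie in AM (Babai and Moran, 1988), so $\mathrm{PSPACE}=\mathrm{AM}$. ∎

### B.7 Proof of Theorem 11

We use worst-case to average-case hardness amplification (Babai et al., 1993; Sudan et al., 2001), whose encodings are computable in polynomial space. Under Assumption 1, it gives $c'>0$ and a Boolean function $f$ computable in polynomial space with the following property. For all large $s$, no circuit of size $2^{s^{c'}}$ agrees with $f$ on more than a $1/2+2^{-s^{c'}}$ fraction of $\{0,1\}^s$.

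Let $s=\lceil(\log_2d)^{2/c'}\rceil$, so that $2^{s^{c'}}\ge d^{\log_2d}$. The reduction of Stockmeyer and Meyer (1973) gives a formula $\Psi(\xi,b)$ of size $\mathrm{poly}(s)$ expressing $f(\xi)=b$. Let $\mathcal X_d$ be its pool. By Lemma 2 and the Borel–Cantelli lemma, the construction almost surely succeeds for all large $d$. Parts 1 and 2 follow from Theorem 4.

Now take a policy of size at most $d^C$ with $T$ labels and risk $1/2-\alpha$. Run the extractor, and guess at random when it abstains. By Theorem 6, this computes $f(\xi)$ for uniform $\xi$ with probability at least

$$\frac12+\frac12\Big(2\alpha-\frac1d-\frac1d\Big)=\frac12+\alpha-\frac1d .$$

Fixing the best random seed gives a circuit of size $\mathrm{poly}(d)$ with at least this agreement. For large $d$ it follows that $\alpha\le1/d+d^{-\log_2d}\le2/d$. ∎
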